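# Fast or Stable? The Exponential Price of Accelerated Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic stability limits how much a trained model can change when one of its $n$ training examples is replaced. On smooth convex losses, $T$ steps of gradient descent have error $O(1/T)$ and uniform stability $O(T/n)$. Nesterov's method has error $O(1/T^2)$, but its stability is $e^{\Theta(T)}/n$. We prove that exponential instability is a property of acceleration itself. For large sample size and dimension, attaining error $\varepsilon$ with uniform stability $\Lambda/(\varepsilon n)$ takes $\Theta\big(\varepsilon^{-1/2}+1/(\varepsilon\log\Lambda)\big)$ queries to the empirical risk and its gradient. A speedup by a factor $K$ over gradient descent therefore costs a factor $e^{\Theta(K)}$ in stability. The lower bound holds with exact gradients, for all adaptive randomized algorithms, and for stability in expectation. We also show that error $O(1/T^2)$ and stability $O(T^2/n)$ are incompatible already when $n$ is polynomial in $T$. The proof builds a convex function on which the difference of two runs evolves as if the Hessian had a complex eigenvalue.

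## 1 Introduction

Uniform stability is a standard route to generalization bounds (Bousquet & Elisseeff, 2002). Related sensitivity bounds determine the noise added by output perturbation in private learning. For gradient descent on smooth convex losses, these bounds are easy to obtain. Each step is nonexpansive, so runs on neighboring datasets separate by only $O(1/n)$ per step (Hardt et al., 2016).

Accelerated methods behave differently. Chen et al. (2018) proved that Nesterov's method has stability $O(T^2/n)$ on quadratics and conjectured the same for smooth convex losses. Attia & Koren (2021) refuted the conjecture by showing exponential growth in $T$. Attia & Koren (2022) then used regularization to obtain stability $O(T^2/n)$ with error $\tilde O(1/T^2)$. Regularization gives stability by solving a strongly convex problem to a precision that depends on $n$, so its cost grows as the perturbation shrinks.

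These results leave open whether some other accelerated method is stable in the way that gradient descent is. Such a method would have an error bound independent of $n$ and stability $\mathrm{poly}(T)/n$ for every $n$. To our knowledge, no lower bound excluded even the ideal combination of error $O(1/T^2)$ and stability $O(T^2/n)$.

We show that no such method exists, and we determine the tradeoff for large $n$ (Table 1). Our contributions are the following.

- We prove that the query complexity of error $\varepsilon$ and stability $\Lambda/(\varepsilon n)$ is $\Theta(\varepsilon^{-1/2}+1/(\varepsilon\log\Lambda))$ for large $n$ and dimension. In particular, every algorithm with error $O(T^{-1-a})$, $0<a\le1$, has stability at least $e^{\Omega(T^a)}/n$ in this regime.
- We prove that a logarithmic loss in the rate is necessary for stability $O(1/(\varepsilon n))$ as soon as $n$ exceeds a fixed polynomial in $T$.
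- For fixed-step methods, we give an explicit instability test in dimension $T+3$. It shows that the silver stepsize schedule is exponentially unstable, as is the heavy-ball method above a small stepsize threshold.

**Table 1.** Error and uniform stability after $T$ queries. Lower bounds are for large $n$ and dimension. In the last row, $K\le T$ exceeds a sufficiently large constant.

| Algorithm | Error | Stability |
|---|---|---|
| Gradient descent (Hardt et al., 2016) | $O(1/T)$ | $O(T/n)$ |
| Nesterov's method (Attia & Koren, 2021) | $O(1/T^2)$ | $e^{\Theta(T)}/n$ |
| Regularization (Attia & Koren, 2022) | $\tilde O(1/T^2)$ | $O(T^2/n)$ |
| Sparse momentum (Theorem 4.2) | $O(1/(KT))$ | at most $3^KT/n$ |
| Every algorithm (Theorem 4.5) | if $O(1/(KT))$ | then at least $e^{\Omega(K)}T/n$ |

## 2 Related Work

**Stability of optimization.** The closest work is that of Attia & Koren (2021, 2022). Their exponential lower bound is specific to Nesterov's method. The tradeoff of Chen et al. (2018) applies to general algorithms, but it comes from statistical lower bounds and is consistent with stability $O(T^2/n)$ at the accelerated rate. Devolder et al. (2014), Ahn et al. (2022) and Zhang et al. (2023) study accuracy and reproducibility with inexact oracles. Our oracle is exact, and our two objectives differ only by a linear function.

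**Techniques.** We use the tridiagonal quadratic of Nesterov (2004) and smooth convex interpolation (Taylor et al., 2017; Azagra & Mudarra, 2017). Randomized algorithms are handled with flat regions and random rotations, following Woodworth & Srebro (2016) and Carmon et al. (2020).

Complex spectra are familiar from smooth games, where a disc-shaped spectrum precludes acceleration (Azizian et al., 2020). Potential theory has also been applied to inexact gradients (Vasin & Gasnikov, 2026). Our new step is to realize a complex eigenvalue in the difference of two exact runs on convex functions. The polynomial estimates are in the spirit of the Markov inequalities of Borwein & Erdélyi (1997) for polynomials with restricted coefficients. The upper bound combines the analyses of Beck & Teboulle (2009) and Hardt et al. (2016), in the pattern of the accelerated proximal point method (Güler, 1992).

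## 3 Algorithm

Call a loss $\ell:\mathbb R^d\to\mathbb R$ *admissible* if it is convex, $1$-Lipschitz and $1$-smooth, the last meaning that its gradient is $1$-Lipschitz. A dataset $S=(\ell_1,\dots,\ell_n)$ of admissible losses has empirical risk $F_S=\frac1n\sum_i\ell_i$. Two datasets are *neighbors* if they differ in one entry. The goal is to minimize $F_S$ over the Euclidean unit ball $\mathcal X$. Rescaling covers smoothness $L$, radius $R$ and Lipschitz constant $LR$.

**Definition 3.1.** A *$T$-query algorithm* adaptively chooses $T\ge1$ points of $\mathbb R^d$, receives the value and gradient of $F_S$ at each, and outputs $\hat x(S)\in\mathcal X$. It may be randomized and may depend on $n$, $d$ and $T$ in any way.

**Definition 3.2.** An algorithm is *$\varepsilon$-accurate* if $\mathbb E F_S(\hat x(S))-\min_{\mathcal X}F_S\le\varepsilon$ for all $S$. It is *$\beta$-uniformly stable* if
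$$|\mathbb E\,\ell(\hat x(S))-\mathbb E\,\ell(\hat x(S'))|\le\beta$$
for all neighbors $S,S'$ and all admissible $\ell$.

Gradient descent attains $\beta=O(1/(\varepsilon n))$. We therefore write $\beta=\Lambda/(\varepsilon n)$ and call $\Lambda$ the *amplification*. A bound $\mathbb E\|\hat x(S)-\hat x(S')\|\le\beta$ under any coupling of the two runs implies $\beta$-uniform stability. Our lower bounds thus apply to every such sensitivity bound.

We also consider a classical family of unconstrained methods.

**Definition 3.3.** A *fixed-step method* has the form $x_t=x_0-\sum_{s<t}h_{t,s}\nabla f(x_s)$ for $t=1,\dots,T$, with fixed real coefficients. Its *residual polynomials* are defined by $x_t=p_t(\lambda)x_0$ when $f(x)=\lambda x^2/2$. Its *initialization amplification* $\Lambda_{\rm init}$ is the supremum of $\|x_T-x_T'\|/\|x_0-x_0'\|$ over $1$-smooth convex $f$ and starting points $x_0\ne x_0'$.

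The matching upper bound uses momentum only once every $m$ steps. Let $\Pi$ denote projection onto $\mathcal X$.

**Algorithm 1** Sparse momentum

> **Require:** rounds $K$, steps per round $m$, initial point $x_{-1}=x_0$ (by default $0$)
>
> **for** $j=1,\dots,K$ **do**
>
> $\quad y_j=x_{j-1}+\frac{j-2}{j+1}(x_{j-1}-x_{j-2})$
>
> $\quad$ Obtain $x_j$ from $y_j$ by $m$ steps of $x\mapsto\Pi(x-\nabla F_S(x))$
>
> **return** $x_K$

## 4 Analyses

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

The lower bounds have three parts. First, we place two copies of one quadratic on nearby subspaces and extend them to a single smooth convex function. Each of two runs sees only one copy. Second, we show that the distance between the outputs measures a polynomial of degree $O(T)$ at a complex point, so stability bounds this polynomial on a disc. Third, we show that such a polynomial cannot decay quickly on the real line, as accuracy would require.

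To state the construction, let $A\in\mathbb R^{N\times N}$ be the symmetric matrix with
$$Q(z):=\tfrac12\langle z,Az\rangle=\frac1{16}\sum_{j=0}^N(z_j-z_{j+1})^2,\qquad z_0=z_{N+1}=0.$$
Let $V=\{z:z_N=0\}$. Every $z\in\mathbb R^N$ equals $\pi_z(A)e_1$ for a unique real polynomial $\pi_z$ of degree less than $N$. For $z\in V$ we have $\pi_{Az}(\lambda)=\lambda\pi_z(\lambda)$.

For triples consisting of a point, a value and a gradient, define
$$I\big((x,f,g),(x',f',g')\big)=f-f'-\langle g',x-x'\rangle-\tfrac12\|g-g'\|^2.$$
A family of triples comes from a $1$-smooth convex function exactly when $I\ge0$ on all ordered pairs (Lemma A.1). We identify $\mathbb C$ with $\mathbb R^2$.

**Lemma 4.1.** *Let $0<\kappa\le1$, and let $\lambda_1,\dots,\lambda_s\in\mathbb C$ satisfy $\operatorname{Re}\lambda_i\ge(1+\kappa)|\lambda_i|^2$. For weights $\delta_i>0$, define the real-linear map $Y:\mathbb R^N\to\mathbb C^s$ by $(Yz)_i=\delta_i\pi_z(\lambda_i)$. Suppose $\|Y\|\le\sqrt\kappa/(4(N+1))$. Define the isometries and triples*
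$$E_\pm z=\big((\mathrm{Id}-Y^\top Y)^{1/2}z,\ \pm Yz\big),\qquad \mathcal T_\pm(z)=(E_\pm z,\ Q(z),\ E_\pm Az).$$
*Then for all $z,z'\in V$,*
$$I(\mathcal T_\pm(z),\mathcal T_\mp(z'))\ \ge\ \frac{\|z-z'\|^2}{16(N+1)^2}+\kappa\|YAz'\|^2.$$

*Proof.* See Appendix A.3.

The inequality holds on two entire subspaces. The resulting function therefore does not have to be fitted to a trajectory, which lets us treat randomized algorithms.

### 4.1 Sparse Momentum: An Upper Bound

**Theorem 4.2.** *Algorithm 1 makes $T=Km$ queries, is $\frac{2}{m(K+1)^2}$-accurate, and is $\frac{3^Km}{n}$-uniformly stable. Without projection, it is a fixed-step method with error at most $\frac{2\|x_0-x^*\|^2}{m(K+1)^2}$ for any minimizer $x^*$, and with $\Lambda_{\rm init}\le3^K$.*

*Proof.* See Appendix A.4.

Taking $K=1$ gives gradient descent, and taking $m=1$ gives Nesterov's method. Each momentum step costs at most a factor of three in stability. The next two subsections show that this exponential cost is necessary.

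### 4.2 Fixed-Step Methods: Instability from Complex Eigenvalues

Let $\mathbb D=\{\lambda\in\mathbb C:\operatorname{Re}\lambda>|\lambda|^2\}$, the open disc with diameter $[0,1]$.

**Theorem 4.3.** *Every fixed-step method satisfies the following in dimension $T+3$.*

1. *$\Lambda_{\rm init}\ge\max_{\lambda\in\overline{\mathbb D}}|p_T(\lambda)|$.*
2. *For each $\lambda\in\mathbb D$ and all sufficiently large $n$, the uniform stability of the method started at $0$ is at least $|1-p_T(\lambda)|/(2n|\lambda|)$.*
3. *If the method guarantees $f(x_T)-f(x^*)\le\varepsilon\|x_0-x^*\|^2$ on $1$-smooth convex functions with minimizer $x^*$, then*
$$\varepsilon\ge\frac{c}{T\min\{T,\ 1+\log\Lambda_{\rm init}\}}.$$

*Proof.* See Appendix A.5.

On quadratics, stability depends on $p_T$ only through its values on $[0,1]$. On general convex functions, the whole disc matters. This gives a simple test for particular methods.

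**Corollary 4.4.**

1. *Consider the heavy-ball method $x_{t+1}=x_t-\eta\nabla f(x_t)+\gamma(x_t-x_{t-1})$ with $x_{-1}=x_0$ and $0<\gamma<1$. If $\eta>2(1-\gamma)^2/(1+\gamma)$, then $\Lambda_{\rm init}$ grows exponentially in $T$.*
2. *Gradient descent with the silver stepsizes of Altschuler & Parrilo (2023) has $\Lambda_{\rm init}\ge2^{(T+1)/32}$ for $T=2^j-1$ and $j\ge4$.*

*Proof.* See Appendix A.5.1.

For the common choice $\gamma=0.9$, every stepsize above $0.011$ is unstable.

### 4.3 Arbitrary Algorithms: The Optimal Tradeoff

We now remove all restrictions on how queries and outputs are chosen.

**Theorem 4.5.** *Let $T\ge1$, $n\ge(6T)^{11}$ and $\Lambda\ge2$, and let $d$ be sufficiently large in terms of $T$ and $n$. If a $T$-query algorithm is $\varepsilon$-accurate and $\frac{\Lambda}{\varepsilon n}$-uniformly stable, then*
$$\varepsilon\ \ge\ \frac c{T^2}\max\left\{1,\ \frac{\min\{T,\log n\}}{\log\Lambda}\right\}.$$

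*Proof.* See Appendix A.6.

Error $O(1/T^2)$ together with stability $O(T^2/n)$ would mean $\Lambda=O(1)$. Theorem 4.5 rules this out for large $T$, even at $n=(6T)^{11}$. The logarithmic factors of Attia & Koren (2022) therefore cannot all be removed. For larger $n$, the theorem matches Algorithm 1.

**Corollary 4.6.** *Let $0<\varepsilon\le1$, $\Lambda\ge3$, and*
$$T_*=\frac1{\sqrt\varepsilon}+\frac1{\varepsilon\log\Lambda}.$$
*If $\log n\ge CT_*$ and $d$ is sufficiently large, then the least number of queries of an $\varepsilon$-accurate, $\frac{\Lambda}{\varepsilon n}$-uniformly stable algorithm is $\Theta(T_*)$.*

*Proof.* See Appendix A.6.2.

Consider guarantees that hold for all $n$ and $d$. With constant amplification, the best error is $\Theta(1/T)$. With amplification $T^b$, for any fixed $b>0$, it is $\Theta(1/(T\log T))$. Nesterov's rate requires amplification $e^{\Omega(T)}$.

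## 5 Conclusion

We determined the tradeoff between query complexity and uniform stability for smooth convex empirical risk minimization, for large sample size and dimension. Gaining a factor $K$ over gradient descent amplifies small perturbations by $e^{\Omega(K)}$, whatever the algorithm, and $K$ momentum steps attain this tradeoff. Regularization avoids the blow-up only by spending more queries as $n$ grows, and some such growth is necessary.

## A Proofs

### A.1 Overview

Appendix A.2 collects facts about interpolation, polynomials and the matrix $A$. Appendix A.3 proves Lemma 4.1, on which both lower bounds rest. Appendices A.4, A.5 and A.6 treat sparse momentum, fixed-step methods and arbitrary algorithms.

### A.2 Helper lemmas

**Lemma A.1** (Taylor et al., 2017; Azagra & Mudarra, 2017). *The triples $(x,f(x),\nabla f(x))$ of a $1$-smooth convex function satisfy $I\ge0$ pairwise. Conversely, suppose a nonempty family $(x_i,f_i,g_i)$ satisfies $I\ge0$ on all ordered pairs, and $\|g_i\|\le G$ for all $i$. Then some convex, $1$-smooth, $G$-Lipschitz function $\Psi$ has $\Psi(x_i)=f_i$ and $\nabla\Psi(x_i)=g_i$ for all $i$.*

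*Proof.* The first statement is standard. We prove the second because our families are infinite. The function
$$\psi(w)=\sup_i\big[f_i+\langle g_i,w-x_i\rangle+\tfrac12\|g_i\|^2\big]$$
is convex. The conditions $I\ge0$ say that index $i$ attains the supremum at $w=x_i-g_i$. Hence $\psi$ is finite and $G$-Lipschitz, and $g_i\in\partial\psi(x_i-g_i)$. Its Moreau envelope $\Psi(x)=\min_w[\psi(w)+\frac12\|x-w\|^2]$ is convex, $1$-smooth and $G$-Lipschitz. At $x_i$ the minimizer is $x_i-g_i$, which gives the required value and gradient. ∎

We use Bernstein's inequality: a polynomial $p$ of degree at most $\nu$ satisfies $|p'(0)|\le(\nu/b)\max_{[-b,b]}|p|$.

**Lemma A.2.** *Let $P$ be entire, with $P(0)=1$ and $|P(\varphi)|\le e^k$ for all complex $|\varphi|\le s$, where $k\ge1$. Then*
$$\text{(a)}\quad\int_{-s/2}^{s/2}|P(\varphi)|^2\,d\varphi\ge\frac{s}{80k},\qquad\qquad\text{(b)}\quad\max_{\varphi\in[-s/2,s/2]}|\varphi P(\varphi)|\ge\frac{s}{30k}.$$

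*Proof.* Let $\nu=\lceil8k\rceil$, so $\nu+1\le10k$. Let $P_\nu$ be the Taylor polynomial of $P$ of degree $\nu$. By Cauchy's estimates, on $[-s/2,s/2]$,
$$|P-P_\nu|\le e^k2^{-\nu}\le\frac1{4(\nu+1)}.$$

The Legendre polynomials $\mathsf L_j$ satisfy $\mathsf L_j(0)^2\le1/(j+1)$. So the polynomials $\sqrt{2j+1}\,\mathsf L_j$, which are orthonormal for the uniform distribution, have squared value at most $2$ at the origin. Expand $P_\nu$ in their rescalings to $[-s/2,s/2]$. Since $P_\nu(0)=1$, Cauchy–Schwarz shows that its root mean square on this interval is at least $(2(\nu+1))^{-1/2}$. That of $P$ is at least half as large, which gives (a).

Bernstein's inequality gives $\max|\varphi P_\nu(\varphi)|\ge s/(2(\nu+1))$ on the interval. Subtracting the error $s/(8(\nu+1))$ gives (b). ∎

For $0<r\le1/8$, let $\Gamma_r=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge2|\lambda|^2,\ |\lambda|\le r\}$.

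**Lemma A.3.** *Let $B\ge1$ and $J>0$. Suppose a polynomial $q$ satisfies $|q|\le B$ on $\Gamma_r$ and $|q|\le e^{3J}$ on $\{|\lambda|\le r\}$. Then $|q(\lambda)|\le B\exp(32J|\lambda|/r)$ whenever $|\lambda|\le r/8$.*

*Proof.* Put $b=r/2$ and $\lambda(\xi)=\xi/(1+2\xi)$. For $|\xi|\le b$ we have $|\lambda(\xi)|\le r$. If also $\operatorname{Re}\xi\ge0$, then $\lambda(\xi)\in\Gamma_r$, because $1/\lambda=1/\xi+2$.

On the left half-disc $\{|\xi|<b,\ \operatorname{Re}\xi<0\}$, the function $\chi(\xi)=2b\xi/(b^2+\xi^2)$ has nonpositive real part. On its open boundary arc, $\chi(be^{it})=1/\cos t\le-1$. Hence $|q(\lambda(\xi))e^{3J\chi(\xi)}|$ has upper limit at most $B$ at every boundary point. By the maximum principle, it is at most $B$ inside.

For $|\xi|\le b/2$ we have $|\chi(\xi)|\le8|\xi|/(3b)$. So $|q(\lambda(\xi))|\le B\exp(8J|\xi|/b)$ on both halves of this smaller disc. Finally, $|\lambda|\le r/8$ corresponds to $|\xi|=|\lambda/(1-2\lambda)|\le2|\lambda|\le b/2$. ∎

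We record three facts about $A$. Its eigenvalues are $\frac12\sin^2\frac{j\pi}{2(N+1)}$ for $j=1,\dots,N$, so
$$\frac{1}{2(N+1)^2}\,\mathrm{Id}\preceq A\preceq\frac12\,\mathrm{Id}.\tag{1}$$
Let $U_j$ be the Chebyshev polynomials of the second kind, so that $U_{j-1}(\cos\varphi)=\sin(j\varphi)/\sin\varphi$. Their recurrence gives $e_j=U_{j-1}(\mathrm{Id}-4A)e_1$. Thus
$$\pi_z(\lambda)=\sum_{j=1}^Nz_jU_{j-1}(1-4\lambda).\tag{2}$$
All roots of $U_j$ are real and less than $1$. For $|\lambda|\le r$, this gives $|U_j(1-4\lambda)|\le U_j(1+4r)\le(j+1)e^{jt}$, where $\cosh t=1+4r$ and $0\le t\le\sqrt{8r}$. Therefore
$$|\pi_z(\lambda)|\le N^{3/2}e^{N\sqrt{8r}}\|z\|\qquad\text{for }|\lambda|\le r.\tag{3}$$

### A.3 Proof of Lemma 4.1

The maps $E_\pm$ are isometries, and $\langle E_+z,E_-z'\rangle=\langle z,z'\rangle-2\langle Yz,Yz'\rangle$ for all $z,z'$. Put $\Delta=z-z'$. Expanding the definition of $I$, for either order of the signs, gives
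$$I(\mathcal T_\pm(z),\mathcal T_\mp(z'))=\tfrac12\langle\Delta,(A-A^2)\Delta\rangle+2\langle YAz',\,Yz-YAz\rangle.$$
By (1), the first term is at least $\|\Delta\|^2/(8(N+1)^2)$.

For the second term, fix $i$ and write $\lambda=\lambda_i$, $y=(Yz)_i$ and $y'=(Yz')_i$. Since $z,z'\in V$, we have $(YAz)_i=\lambda y$ and $(YAz')_i=\lambda y'$. The assumption on $\lambda$ gives $\operatorname{Re}[\bar\lambda(1-\lambda)]\ge\kappa|\lambda|^2$ and $|1-\lambda|\le1$. Writing $y=y'+(y-y')$, we find that coordinate $i$ contributes
$$2\operatorname{Re}\big[\bar\lambda(1-\lambda)\overline{y'}\,y\big]\ \ge\ 2\kappa|\lambda y'|^2-2|\lambda y'|\,|y-y'|\ \ge\ \kappa|\lambda y'|^2-\frac{|y-y'|^2}{\kappa}.$$
Sum over $i$ and use $\|Y\Delta\|^2/\kappa\le\|\Delta\|^2/(16(N+1)^2)$. ∎

### A.4 Sparse momentum

We prove Theorem 4.2. Write $F=F_S$. The argument also applies with $\mathbb R^d$ in place of $\mathcal X$.

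*Accuracy.* For $x\in\mathbb R^d$, $x^+=\Pi(x-\nabla F(x))$ and $w\in\mathcal X$, the projected gradient inequality (Beck & Teboulle, 2009, Lemma 2.3) states that
$$2(F(x^+)-F(w))\le\|x-w\|^2-\|x^+-w\|^2.$$
In particular, a step from a feasible point does not increase $F$. Summing over round $j$ gives
$$2m(F(x_j)-F(w))\le\|y_j-w\|^2-\|x_j-w\|^2.\tag{4}$$

Let $x^*$ minimize $F$ over $\mathcal X$, and put $\Delta_j=F(x_j)-F(x^*)$ and $a_j=(j+1)/2$. Let $v_0=x_0$ and $v_j=x_{j-1}+a_j(x_j-x_{j-1})$. Then $y_j=(1-1/a_j)x_{j-1}+v_{j-1}/a_j$. Taking $w=(1-1/a_j)x_{j-1}+x^*/a_j$ in (4) and using convexity yields
$$2m\big[a_j^2\Delta_j-(a_j^2-a_j)\Delta_{j-1}\big]\le\|v_{j-1}-x^*\|^2-\|v_j-x^*\|^2.$$
Since $a_1=1$ and $a_j^2-a_j\le a_{j-1}^2$, summing gives $\Delta_K\le2\|x_0-x^*\|^2/(m(K+1)^2)$.

*Stability.* Consider two runs on objectives whose gradients differ by at most $\zeta$ everywhere. A projected gradient step is nonexpansive, so each step adds at most $\zeta$ to the distance between the runs. With $D_j=\max_{i\le j}\|x_i-x_i'\|$, we get $D_j\le3D_{j-1}+m\zeta$. Hence $D_K\le3^K(D_0+m\zeta/2)$. For uniform stability, take $D_0=0$ and $\zeta=2/n$. For $\Lambda_{\rm init}$, take $\zeta=0$. ∎

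### A.5 Fixed-step methods

We prove Theorem 4.3. Let $N=T+1$ and $\lambda\in\mathbb D$. Choose $\kappa\in(0,1]$ with $\operatorname{Re}\lambda\ge(1+\kappa)|\lambda|^2$, and put $Yz=\delta\pi_z(\lambda)$. Lemma 4.1 applies for all sufficiently small $\delta>0$.

Consider the triples $\mathcal T_\pm(z)$ with $z\in V$ and $\|z\|\le1$. Pairs of equal sign satisfy $I\ge0$ because they come from the function $Q\circ E_\pm^\top$. Pairs of opposite sign satisfy it by Lemma 4.1. Lemma A.1 gives a convex, $1$-smooth, $\frac12$-Lipschitz function $\Psi$ on $\mathbb R^{T+3}$ with
$$\nabla\Psi(E_\pm z)=E_\pm Az\qquad\text{for }z\in V,\ \|z\|\le1.$$
Define the polynomials $q_t$ by $p_t(u)=1-uq_t(u)$. Fix $\rho\in(0,1/4]$ so small that $\rho p_t(A)e_1$ and $\rho q_t(A)e_1$ have norm at most $1$ for all $t\le T$. For $t<T$, these vectors lie in $V$.

*Part 1.* Run the method on $\Psi$ from $x_0^\pm=\rho E_\pm e_1$. By induction, $x_t^\pm=\rho E_\pm p_t(A)e_1$. The initial distance is $2\rho\delta$, and the final distance is $2\rho\delta|p_T(\lambda)|$. Take the supremum over $\lambda\in\mathbb D$.

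*Part 2.* Take $\delta=1/(4n\rho)$, which is small enough for large $n$. Let $\bar w=\frac\rho2(E_+e_1+E_-e_1)$. The dataset $S_\pm$ consists of losses $\Psi-\langle w,\cdot\rangle$, with $w=\bar w$ in $n-1$ entries and $w=\bar w\pm(0,\frac14)$ in the last. These losses are admissible, and $F_{S_\pm}=\Psi-\rho\langle E_\pm e_1,\cdot\rangle$. From $x_0=0$, induction gives $x_t^\pm=\rho E_\pm q_t(A)e_1$. Thus $\|x_T^+-x_T^-\|=|q_T(\lambda)|/(2n)$. A linear test loss proves the claim.

*Part 3.* Applying the guarantee to quadratics gives
$$|\varphi\,p_T(\varphi^2)|\le\sqrt{2\varepsilon}\qquad\text{for }\varphi\in[-1,1].\tag{5}$$
Since $p_T(0)=1$, Bernstein's inequality gives $\sqrt{2\varepsilon}\ge1/(2T+1)$. It remains to treat the case $k:=1+\log\Lambda_{\rm init}\le T$. Note that $k\ge1$ by Part 1.

Apply the maximum principle to $p_T(\lambda)/(2\lambda-1)^T$ outside $\mathbb D$. Together with Part 1, this gives $|p_T(\lambda)|\le\Lambda_{\rm init}e^{2T|\lambda|}$ on all of $\mathbb C$. So $P(\varphi)=p_T(\varphi^2)$ is bounded by $e^{3k}$ for $|\varphi|\le s:=\sqrt{k/T}\le1$. Lemma A.2(b) and (5) give $\sqrt{2\varepsilon}\ge s/(90k)$, that is, $\varepsilon\ge c/(Tk)$. ∎

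#### A.5.1 Proof of Corollary 4.4

For the heavy-ball method, $p_{t+1}=(1+\gamma-\eta\lambda)p_t-\gamma p_{t-1}$ with $p_{-1}=p_0=1$. The characteristic roots are $\zeta$ and $\gamma/\zeta$ when $\eta\lambda=1+\gamma-\zeta-\gamma/\zeta$. For $\zeta=e^{i\varphi}$,
$$\frac{\operatorname{Re}\lambda}{|\lambda|^2}\longrightarrow\frac{\eta(1+\gamma)}{2(1-\gamma)^2}>1\qquad\text{as }\varphi\to0.$$
Since $\mathbb D$ is open, some $\zeta$ with $|\zeta|>1$ also gives $\lambda\in\mathbb D$. The coefficient of $\zeta^t$ in $p_t(\lambda)$ is nonzero, because $p_{-1}=p_0=1$ and $\gamma/\zeta\ne1$. Apply Theorem 4.3.

The silver stepsize $\eta_t$ is $1+(1+\sqrt2)^{v-1}$, where $2^v$ is the largest power of two dividing $t$. At $\lambda=(1+i)/2\in\overline{\mathbb D}$,
$$|p_T(\lambda)|^2=\prod_{t=1}^T\big(1-\eta_t+\eta_t^2/2\big).$$
For $v=0,1,2,3$, the factors are $2-\sqrt2$, $1$, $2+\sqrt2$ and $9+6\sqrt2$, and each occurs $(T+1)/2^{v+1}$ times. All other factors exceed $1$. The claim follows from $(2-\sqrt2)^8(2+\sqrt2)^2(9+6\sqrt2)>2$. ∎

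### A.6 Arbitrary algorithms

We prove Theorem 4.5. Set
$$N=2T+4,\qquad J=\min\{N,\tfrac12\log n\},\qquad r=\frac{J^2}{8N^2}.$$
Then $N\ge6$, $n\ge N^{11}$ and $r\le1/8$. For an integer $1\le M\le N$, define
$$a=M^{-1/2},\qquad v=\frac a8e_1,\qquad q_z=\frac8a\pi_z,$$
so that $q_v=1$. By (3) and the inequality $8N^2\le e^{2J}$,
$$|q_z(\lambda)|\le8N^2e^J\|z\|\le e^{3J}\|z\|\qquad\text{for }|\lambda|\le r.\tag{6}$$
Let $D_0(z)=a-z_1$, and let $D_j(z)=z_j-z_{j+1}$ for $1\le j\le N$. Then
$$f(z):=Q(z)-\langle v,z\rangle=\frac1{16}\Big(\sum_{j=0}^ND_j(z)^2-a^2\Big).\tag{7}$$

The next lemma turns any accurate and stable algorithm into a polynomial.

**Lemma A.4.** *Let $d$ be sufficiently large in terms of $T$ and $n$. Suppose a $T$-query algorithm is $\varepsilon$-accurate and $\beta$-uniformly stable. Then for every $1\le M\le N$ there is $\hat z\in\mathbb R^N$, supported on the first $T+1$ coordinates and with $\|\hat z\|\le1$, such that*
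$$\sum_{j=0}^ND_j(\hat z)^2\le\frac1{M^2}+16\Big(54\varepsilon+\frac1n\Big),\tag{8}$$
$$|q_{\hat z}(\lambda)|\le14n\beta+1\qquad\text{for all }\lambda\in\Gamma_r.\tag{9}$$

*Proof.* See Appendix A.6.1.

*Proof of Theorem 4.5.* We may assume $\varepsilon\le1$.

First take $M=N$. The numbers $D_0(\hat z),\dots,D_{T+1}(\hat z)$ sum to $a$, so their squares sum to at least $a^2/(T+2)=2/N^2$. Since $16/n\le1/(2N^2)$, inequality (8) gives
$$\varepsilon\ge c/N^2.\tag{10}$$

Now take $M=\min\{N,\lfloor\varepsilon^{-1/2}\rfloor\}$ and the corresponding $\hat z$. By (10), $1/M\le C\sqrt\varepsilon$. By (8), $\sum_jD_j(\hat z)^2\le C/M^2$. Define
$$\lambda(\varphi)=\frac{1-\cos\varphi}{4},\qquad P(\varphi)=1-\lambda(\varphi)\,q_{\hat z}(\lambda(\varphi)).$$
The function $P$ is entire, and $P(0)=1$.

*Accuracy makes $P$ small on the real line.* By (2),
$$P(\varphi)\cos\frac\varphi2=\cos\frac\varphi2-\frac2a\sin\frac\varphi2\sum_{j=1}^N\hat z_j\sin(j\varphi)=\frac1a\sum_{j=0}^ND_j(\hat z)\cos\big((j+\tfrac12)\varphi\big).$$
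These cosines are orthogonal on $[-\pi,\pi]$, each with squared norm $\pi$. Hence
$$\int_{-1}^1P(\varphi)^2\,d\varphi\le CM\sum_jD_j(\hat z)^2\le C\sqrt\varepsilon.\tag{11}$$

*Stability bounds $P$ on a complex disc.* Put $X=J/(\varepsilon N^2)$ and $k=\log(\Lambda(X+2))>1$. We claim that $X\le Ck$. If $k>J$, this follows from (10).

Otherwise, let $s=\sqrt{kJ}/(8N)\le1/8$. For complex $|\varphi|\le s$,
$$|\lambda(\varphi)|\le\frac{s^2}4=\frac{kJ}{256N^2}\le\frac r8.$$
By (6) and (9), Lemma A.3 applies with $B=15\Lambda/\varepsilon$. It gives $|q_{\hat z}(\lambda(\varphi))|\le Be^k$, and therefore
$$|P(\varphi)|\le1+k\Lambda Xe^k\le1+ke^{2k}\le e^{3k}.$$
Lemma A.2(a) and (11) now give $s/(240k)\le C\sqrt\varepsilon$. Squaring proves the claim.

We have shown that $X\le C\log\Lambda+C\log(X+2)$. Since $\Lambda\ge2$, this implies $X\le C\log\Lambda$, that is, $\varepsilon\ge cJ/(N^2\log\Lambda)$. Combine this with (10), $N\le6T$ and $J\ge\frac12\min\{T,\log n\}$. ∎

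#### A.6.1 Proof of Lemma A.4

Fix $M$ and put $\theta=1/(3n)$. There are finitely many values of $M$, so it suffices to find a dimension threshold for each.

**Step 1: two embeddings.** For $\lambda\in\Gamma_r$, define $Y:\mathbb R^N\to\mathbb C^{N+1}$ by
$$Yz=\frac1n\Big(q_z(\lambda),\ \frac{q_z(r/N)}{\sqrt N},\ \frac{q_z(2r/N)}{\sqrt N},\ \dots,\ \frac{q_z(r)}{\sqrt N}\Big).$$
All evaluation points lie in $\Gamma_r$. The last $N$ of them are distinct, so $Y$ is injective. We have $\|Yv\|=\sqrt2/n$, and (6) gives
$$\|Y\|\le\frac{8\sqrt2\,N^2}{\sqrt n}\le\frac1{4(N+1)}.$$
Thus Lemma 4.1 applies with $\kappa=1$. It provides isometries $E_\pm:\mathbb R^N\to\mathbb R^{N'}$, where $N'=3N+2$, which depend continuously on $\lambda$. Since $YA$ is injective, the lower bound in that lemma is strictly positive whenever $z'\ne0$.

**Step 2: interpolation near the two subspaces.** For $\tau\ge0$, let
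$$Q_\tau(z)=\frac1{16}\sum_{j=0}^N\big(|z_j-z_{j+1}|-2\tau\big)_+^2.$$
This function is convex and $\frac12$-smooth, and $0\le Q_\tau\le Q_0=Q$. For each sign $\sigma$, consider the triples of $Q_\tau\circ E_\sigma^\top$ at the points
$$\{\xi\in\mathbb R^{N'}:\ \theta\le\|\xi\|\le4,\ \operatorname{dist}(\xi,E_\sigma V)\le\tau\},$$
together with the triple $(0,0,0)$, which belongs to both functions.

For all sufficiently small $\tau>0$ and all $\lambda\in\Gamma_r$, these triples satisfy $I\ge0$ pairwise. To see this, note that only pairs of opposite sign at nonzero points can fail. Suppose there were failures along a sequence $\tau\to0$. By compactness, pass to a subsequence along which $\lambda$ and both points converge. The limit gives nonzero $z,z'\in V$ with $I(\mathcal T_\pm(z),\mathcal T_\mp(z'))\le0$, contradicting Step 1.

Fix such a $\tau\le\theta$, independent of $\lambda$. Take it small enough that also
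$$|Q_\tau(z')-Q(z)|\le\theta\qquad\text{whenever }\|z\|,\|z'\|\le1\text{ and }\|z-z'\|\le\tau.\tag{12}$$
Let $\Psi$ be the interpolant from Lemma A.1. It is convex, $1$-smooth and $2$-Lipschitz, and $0\le\Psi(\xi)\le\frac12\|\xi\|^2$.

Let $\omega(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. Put $h(t)=\frac{\theta^2}2\omega(2t/\theta^2-1)$. Then $h$ is convex, $0\le h'\le1$, $h(t)=0$ for $t\le\theta^2/2$, and $t-\theta^2\le h(t)\le t$ for $t\ge0$.

The function $h\circ\Psi$ is convex and $2$-Lipschitz. It is also $5$-smooth. Indeed, $h'$ is $(2/\theta^2)$-Lipschitz and constant above $\theta^2$, while $\|\nabla\Psi\|^2\le2\Psi\le2\theta^2$ wherever $\Psi\le\theta^2$. Moreover:

> $(\star)$ If $\|\xi\|\le4$ and $\operatorname{dist}(\xi,E_\sigma V)\le\tau$, then $h\circ\Psi$ and $h\circ Q_\tau\circ E_\sigma^\top$ have the same value and gradient at $\xi$.

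For $\|\xi\|\ge\theta$, this follows from interpolation. For $\|\xi\|<\theta$, both functions vanish near $\xi$.

**Step 3: the datasets.** Let $O\in\mathbb R^{d\times N'}$ be a uniformly random matrix with orthonormal columns. Define
$$u(x)=h(\Psi(O^\top x)),\qquad W(x)=5\big(\sqrt{1+\|x\|^2}-2\big),\qquad\Phi=u+\omega(W-u).$$
The map $(t,t')\mapsto t+\omega(t'-t)$ is convex and nondecreasing in each argument, so $\Phi$ is convex. Its gradient is a convex combination of $\nabla u$ and $\nabla W$, with weight $\omega'(W-u)$ on the latter. Since $W$ is $5$-Lipschitz and $5$-smooth, $\Phi$ is $5$-Lipschitz with smoothness at most $5+(5+2)^2=54$. From $0\le u(x)\le2\|x\|$, we get
$$\Phi=u\ \text{ on }\mathcal X,\qquad\Phi=W-\tfrac12\ \text{ on }\{\|x\|>4\}.$$

The losses $\ell_w=(\Phi-\langle w,\cdot\rangle)/54$ with $\|w\|\le2$ are admissible. Let $\bar v=(E_+v+E_-v)/2$. The dataset $S_\pm$ has $n-1$ entries with $w=O\bar v$ and one entry with $w=O(\bar v\pm(0,nYv))$. These vectors have norm at most $\frac18+\sqrt2<2$. The two datasets are neighbors, and
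$$54F_{S_\sigma}(x)=\Phi(x)-\langle OE_\sigma v,x\rangle.$$

**Step 4: an ideal run.** Fix $\lambda$ and $\sigma$. Extend $E_\sigma e_1,\dots,E_\sigma e_N$ to an orthonormal basis of $\mathbb R^{N'}$, and let $o_1,\dots,o_{N'}$ be its image under $O$. This is a uniformly random orthonormal sequence in $\mathbb R^d$, and $OE_\sigma v=\frac a8o_1$. With $o_0=0$, put
$$u_t(x)=h\Big(\frac1{16}\sum_{j=0}^t\big(|\langle x,o_j-o_{j+1}\rangle|-2\tau\big)_+^2\Big).$$
The *ideal oracle* answers the $t$-th query $x_t$ with the value and gradient of
$$\tfrac1{54}\big(u_t+\omega(W-u_t)-\tfrac a8\langle o_1,\cdot\rangle\big)\quad\text{if }\|x_t\|\le4,$$
$$\tfrac1{54}\big(W-\tfrac12-\tfrac a8\langle o_1,\cdot\rangle\big)\quad\text{if }\|x_t\|>4.$$
Run the algorithm with this oracle and call its output $x_{T+1}\in\mathcal X$. On transcripts that no dataset produces, define the algorithm arbitrarily.

Answer $t$ uses only $o_1,\dots,o_{t+1}$. So $x_t$ is determined by the random seed and $o_1,\dots,o_t$. Given these, each $o_j$ with $j>t$ is uniform on the unit sphere of a subspace of dimension $d-t$.

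Let $\mathcal G$ be the event that $\sum_{j>t}\langle x_t,o_j\rangle^2\le\tau^2$ for every $t\le T+1$ with $\|x_t\|\le4$. By Markov's inequality and a union bound,
$$\mathbb P[\mathcal G^c]\le\frac{16N'(T+1)}{\tau^2(d-N)}\le\theta$$
for sufficiently large $d$.

On $\mathcal G$, every ideal answer is the true answer for $S_\sigma$. For $\|x_t\|>4$, this was shown in Step 3. For $\|x_t\|\le4$, property $(\star)$ applies to $\xi=O^\top x_t$, and the terms of $Q_\tau$ with $j>t$ have zero value and gradient at $E_\sigma^\top\xi$. Hence, with the same seed, the ideal run and the real run on $S_\sigma$ coincide on $\mathcal G$.

Using the ideal run, define
$$z=\big(\langle x_{T+1},o_1\rangle,\dots,\langle x_{T+1},o_{T+1}\rangle,0,\dots,0\big)\in\mathbb R^N,\qquad\hat z=\mathbb Ez.$$
Then $\|z\|\le1$. The ideal oracle involves $\lambda$ and $\sigma$ only through the sequence $(o_j)$, whose law does not depend on them. Therefore **$\hat z$ is the same for all $\lambda\in\Gamma_r$ and both signs**. On $\mathcal G$,
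$$\|O^\top\hat x(S_\sigma)-E_\sigma z\|\le\tau.\tag{13}$$

**Step 5: accuracy.** Let $z^\circ_j=a(1-j/M)_+$ for $1\le j\le N$. Then $z^\circ\in V$, $\|z^\circ\|\le1$ and $\sum_jD_j(z^\circ)^2=1/M^2$. By $(\star)$,
$$54\min_{\mathcal X}F_{S_\sigma}\le54F_{S_\sigma}(OE_\sigma z^\circ)\le f(z^\circ).$$
On $\mathcal G$, properties $(\star)$, (12) and (13) give $54F_{S_\sigma}(\hat x(S_\sigma))\ge f(z)-2\theta$.

The optimization error is always nonnegative, and $|f(z)-f(z^\circ)|\le1$. Averaging the accuracy guarantee over $O$ therefore gives
$$54\varepsilon\ \ge\ \mathbb E\big[\mathbf 1_{\mathcal G}\,(f(z)-f(z^\circ)-2\theta)\big]\ \ge\ \mathbb Ef(z)-f(z^\circ)-3\theta.$$
By Jensen's inequality, $f(\hat z)\le f(z^\circ)+54\varepsilon+1/n$. With (7), this is (8).

**Step 6: stability.** Fix $O$. Apply uniform stability to the test losses $\ell_w$ and $\ell_{-w}$ with $\|w\|=2$, and subtract. Since $\ell_{-w}-\ell_w=\langle w,\cdot\rangle/27$, we obtain
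$$\big\|\mathbb E[\hat x(S_+)\mid O]-\mathbb E[\hat x(S_-)\mid O]\big\|\le27\beta.$$
Multiplying by $O^\top$ and averaging over $O$ preserves this bound. By (13),
$$\big\|\mathbb E[O^\top\hat x(S_\sigma)]-E_\sigma\hat z\big\|\le\tau+2\,\mathbb P[\mathcal G^c]\le\frac1n.$$
It follows that
$$\frac2n|q_{\hat z}(\lambda)|\le2\|Y\hat z\|=\|E_+\hat z-E_-\hat z\|\le27\beta+\frac2n.$$
This holds for every $\lambda\in\Gamma_r$ with the same $\hat z$, which proves (9). ∎

#### A.6.2 Proof of Corollary 4.6

For the upper bound, run Algorithm 1 with
$$K=\min\{\lfloor\log_3\Lambda\rfloor,\ \lceil\varepsilon^{-1/2}\rceil\},\qquad m=\Big\lceil\frac2{\varepsilon(K+1)^2}\Big\rceil\le\frac1\varepsilon.$$
By Theorem 4.2, it is $\varepsilon$-accurate and $\frac\Lambda{\varepsilon n}$-uniformly stable. It makes $Km\le2/(\varepsilon K)+K=O(T_*)$ queries.

For the lower bound, it suffices to consider $T\le Km$. If the constant in the assumption $\log n\ge CT_*$ is large enough, then $\log n\ge20T$, which implies $n\ge(6T)^{11}$. Theorem 4.5 gives both $\varepsilon\ge c/T^2$ and $\varepsilon\ge c/(T\log\Lambda)$. Hence $T\ge cT_*$. ∎

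## B Potential Future Directions

Three questions remain. First, our bounds do not match for intermediate sample sizes. With constant amplification and $(6T)^{11}\le n\le e^{\sqrt T}$, Theorem 4.5 gives error $\Omega(\log n/T^2)$, while solving a regularized problem to precision $1/n$ gives $O(\log^2n/T^2)$. Second, the dimension in Theorem 4.5 is very large, and we do not determine what randomization can achieve in moderate dimension. Third, our algorithms have a worst-case query budget and observe only the empirical risk. The theorem does not cover budgets that hold only in expectation, or access to the gradients of individual examples.
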